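\documentclass[11pt]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\err}{\operatorname{err}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{The complexity of reconstructing graphs from Forman--Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse problem for Forman--Ricci curvature asks for a simple graph whose $m$ edges have a prescribed list of curvatures. We show that this problem is universal: the binary solutions of any integer linear system correspond bijectively to the graphs with a suitable curvature sequence. It follows that recognizing curvature sequences, or equivalently degree sequences of line graphs, is NP-complete. It also follows that graphs with prescribed degrees and curvatures cannot be sampled almost uniformly in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, even if one such graph is given. We then determine the exponent of the best worst-case approximation, when neither the number of vertices nor connectedness is prescribed. From any realizable sequence, we construct in polynomial time a graph whose curvatures have mean squared error $m^{8/9+o(1)}$, and we show that $8/9$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$. For the normalized $\ell_p$ error, the corresponding exponent is $(3p-2)/(6p-3)$.
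\end{abstract}

\section{Introduction}

Discrete curvatures describe the local geometry of a network by attaching a number to each of its edges. One of the simplest is the Forman--Ricci curvature \cite{forman}, which on a graph depends only on the degrees of the two ends of an edge. It and its variants are used to analyze empirical networks \cite{sreejith} and to rewire the input of graph neural networks \cite{topping}. To understand what the curvatures of a network say about it, one would like to construct and compare other graphs with the same curvatures.

Roost, Devriendt, Zucal and Jost \cite{roost} posed this inverse problem: given a multiset of numbers, construct a graph that has it as its curvature sequence. They proposed two approaches. The first is an evolutionary heuristic that tries to minimize the mean squared error of the curvatures. The second uses Markov bases \cite{ds} to move between the graphs with given degrees and curvatures. They also raised the problem of characterizing the realizable multisets. Coons and Zucal \cite{cz} showed that the required Markov moves have degree growing at least quadratically in the maximum vertex degree. They found a lattice basis of degree three moves, and used reinforcement learning to search for moves that apply to a given graph. These works leave open whether any efficient method can solve the problem, exactly or approximately.

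In the present work we answer both questions in the worst case. For exact reconstruction we prove a universality theorem (Theorem~\ref{thm:universal}). For any system $C\bx=\br$ whose integer coefficients have total absolute value $N$, there is a sequence of $O(N^2)$ curvatures whose realizations correspond bijectively to the binary solutions of the system. Hence it is NP-complete to decide whether a sequence is realizable, and also whether any Markov move applies to a given graph. No polynomial-time almost uniform sampler exists unless $\mathrm{NP}=\mathrm{RP}$. Realizability of $m$ curvatures can be decided in time $2^{O(\sqrt m\log m)}$, but under the Exponential Time Hypothesis it cannot be decided in time $2^{o(\sqrt m)}$.

For approximate reconstruction we find a threshold. Measure the error by the normalized $\ell_p$ distance between sorted curvature sequences, and let
\[
\theta_p=\frac{3p-2}{6p-3},\qquad\text{so that}\qquad \theta_1=\frac13,\quad \theta_2=\frac49,\quad \theta_\infty=\frac12 .
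\]
Given any realizable sequence, a graph with error $O(m^{\theta_p}\log^3m)$ can be found in polynomial time (Theorem~\ref{thm:algorithm}). For every $\varepsilon>0$, achieving error $m^{\theta_p-\varepsilon}$ is NP-hard (Theorem~\ref{thm:gap}). Thus the threshold for the mean squared error is $m^{8/9}$. Here only the multiset is given, as in Question (Q1) of \cite{roost}. The output may be disconnected and may have any number of vertices, whereas the heuristic of \cite{roost} fixes that number. If the degree sequence of a realization is also given, a known rounding theorem reduces the error to at most $6$ on each edge (Proposition~\ref{prop:degrees}).

The curvature of an edge determines, and is determined by, its degree in the line graph. So we also obtain that recognizing degree sequences of line graphs is NP-complete. Such sequences were studied by Bauer \cite{bauer}, and Rao \cite{rao} characterized the sequences all of whose realizations are line graphs. We know of no earlier determination of the complexity of recognizing them. Our universality theorem is modeled on that of De Loera and Onn for three-way tables \cite{do}. Its proof passes through binary tables with prescribed sums in three directions, whose existence problem is NP-complete by a theorem of Gardner, Gritzmann and Prangenberg \cite{ggp}. We give a bijective encoding on a grid of linear side length, using the sign argument behind the additive sets of Fishburn, Lagarias, Reeds and Shepp \cite{flrs}. For complexity questions about modifying a given graph to change its curvature, see \cite{dk}.

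\subsection*{Organization}
Section~\ref{sec:def} fixes notation and states the reconstruction problems. Section~\ref{sec:universal} contains the universality theorem and its consequences. In Section~\ref{sec:algorithm} we give the approximation algorithm, and in Section~\ref{sec:gap} we prove the matching lower bound. The last three sections can be read independently, and auxiliary notation is local to each.

\section{Definitions and notation}\label{sec:def}

All graphs are finite and simple and have no isolated vertices. We write $m$ for the number of edges. A \emph{leaf} is a vertex of degree one. We often use two consequences of the fact that the degrees add up to $2m$. Fewer than $2m/d$ vertices have degree greater than $d$, and the degrees of the neighbours of any vertex add up to at most $2m$.

\subsection{Curvature sequences and reconstruction error}

\begin{definition}
The \emph{Forman--Ricci curvature} of an edge $e=uv$ is $F(e)=4-\kappa(e)$, where $\kappa(e)=\deg(u)+\deg(v)$ is the \emph{sum} of $e$.
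\end{definition}

We work with sums instead of curvatures. Note that $e$ has degree $\kappa(e)-2$ in the line graph.

\begin{definition}
A \emph{target} is a list $\bk=(\kappa_1,\dots,\kappa_m)$ of integers, called its \emph{entries}. For a graph $G$ with $m$ edges and $1\le p<\infty$, let
\[
\err_p(G,\bk)=\min\Big(\frac1m\sum_{i=1}^m|\kappa(e_i)-\kappa_i|^p\Big)^{1/p},
\]
where the minimum is over all numberings $e_1,\dots,e_m$ of the edges. For $p=\infty$ we use the largest of the \emph{errors} $|\kappa(e_i)-\kappa_i|$. If all errors vanish, then $G$ is a \emph{realization} of $\bk$.
\end{definition}

The minimum is attained by sorting both lists. In particular, $\err_2^2$ is the mean squared error used in \cite{roost}. In statements about algorithms, $p$ is a fixed rational number or $\infty$, and $1/\infty=0$.

\begin{example}
Both the triangle and the star $K_{1,3}$ realize $(4,4,4)$, so a target need not determine the degrees. The path with three edges has sums $(3,4,3)$, and its mean squared error for this target is $2/3$.
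\end{example}

\subsection{Joint degree matrices and fibers}

The \emph{joint degree matrix} (JDM) of a graph is the symmetric matrix $J$ in which $J_{ab}$ counts the edges whose ends have degrees $a$ and $b$.

\begin{theorem}[\cite{sp}]\label{thm:jdm}
A symmetric nonnegative integer matrix $J$ is the JDM of a graph with $n_a$ vertices of each degree $a$ if and only if
\[
J_{aa}+\sum_bJ_{ab}=an_a,\qquad J_{aa}\le\binom{n_a}2,\qquad J_{ab}\le n_an_b\quad(a\ne b).
\]
Such a graph can be constructed in time polynomial in its size.
\end{theorem}

The \emph{fiber} of a graph is the set of JDMs of all graphs with the same degree and curvature sequences. The Markov bases of \cite{roost,cz} are sets of integer matrices, called moves, that connect every fiber. So some move can be applied to the JDM of a graph if and only if its fiber has a second element.

\section{Universality of curvature fibers}\label{sec:universal}

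Let $C$ be an integer matrix with no zero row or column, let $\br$ be an integer vector, and put $N=\sum|C_{ci}|$. In this section we encode the solutions of $C\bx=\br$ with all $x_i\in\{0,1\}$, first as tables and then as graphs.

We may assume that the system is \emph{normal}. By this we mean that each equation $c$ says that a set of at least $r_c$ distinct variables has sum $r_c\ge0$, and that each variable occurs in one, two or three equations. Indeed, if $k=\sum_c|C_{ci}|$, introduce variables $x_{i,1}=x_i,x_{i,2},\dots,x_{i,2k}$ and equations $x_{i,j}+x_{i,j+1}=1$. Expand the original equations into terms $\pm x_i$, and replace the $j$th term involving $x_i$ by $x_{i,2j-1}$ or by $x_{i,2j}-1$, according to its sign. This changes the solution set by an affine bijection and leaves $O(N)$ terms. If a right-hand side is now out of range, there is no solution, and we use the system $x_1=0$, $x_1=1$ instead.

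\subsection{From equations to tables}

Number the equations $c=1,2,\dots$. Let $\Gamma$ be the free abelian group with a generator $\beta_i$ for each variable and generators $\alpha_{c,1},\alpha_{c,2}$ for each equation, ordered lexicographically. Put $\alpha_{c,3}=-\alpha_{c,1}-\alpha_{c,2}$, and let $\Sigma$ consist of $0$ and all the $\alpha_{c,j}$. If $x_i$ occurs in equations $c_1,\dots,c_k$, its \emph{cycle} is the closed walk in $\Gamma$ that starts at $\beta_i$ and takes the steps
\[
\alpha_{c_1,1},\dots,\alpha_{c_k,1},\quad \alpha_{c_1,2},\dots,\alpha_{c_k,2},\quad \alpha_{c_1,3},\dots,\alpha_{c_k,3}.
\]
Let $P$ be the set of points on all cycles. Put $n=|P|=O(N)$ and $R=50n$.

\begin{lemma}\label{lem:cycles}
The cycles are disjoint and repeat no point. For $y,z\in P$, we have $z-y\in\Sigma$ if and only if $z$ is $y$ or the successor of $y$ on its cycle. Moreover, one can compute in polynomial time a homomorphism $\phi\colon\Gamma\to\ZZ$ that is injective on $\Sigma$, is injective on $P$, and satisfies $|\phi|\le R$ on $P$.
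\end{lemma}

\begin{proof}
The coefficients of the $\beta_i$ show that the cycles are disjoint, and that $z-y\in\Sigma$ forces $y$ and $z$ onto the same cycle. Suppose that this cycle has $3k$ steps and that $z$ comes $\ell$ steps after $y$, where $0<\ell<3k$. Each of the $k$ equations supplies $\lfloor\ell/k\rfloor$ or $\lceil\ell/k\rceil$ of these steps. If some equation $c$ supplies two, their sum is some $-\alpha_{c,j}$, and $z-y\notin\Sigma$. Otherwise each equation supplies at most one. Then $z-y$ is nonzero, and it lies in $\Sigma$ exactly when $\ell=1$.

Set $\phi(\alpha_{c,1})=16c+1$ and $\phi(\alpha_{c,2})=16c+4$. This is injective on $\Sigma$. A point on the cycle of $x_i$ is $\beta_i$ plus $u$ generators of the form $\alpha_{c,1}$ and $v$ of the form $\alpha_{c,2}$. The pairs $(u,v)\in\{0,1,2,3\}^2$ are distinct along the cycle, and hence so are the residues $u+4v$ modulo $16$. Thus $\phi$ is injective on each cycle. Now choose the values $\phi(\beta_i)\in[0,9n]$ one at a time, avoiding the fewer than $9n$ values that cause a collision with an earlier cycle. There are at most $n/3$ equations, so $|\phi|\le 9n+32n+15\le R$ on $P$.
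\end{proof}

We consider tables $T\in\{0,1\}^{P\times P}$, and say that the cell $(y,z)$ lies on the \emph{diagonal} $\phi(z)-\phi(y)$. If this diagonal is $\phi(s)$ with $s\in\Sigma$, we call the cell \emph{admissible} and define its \emph{defect} to be $\omega(y,z)=z-y-s\in\Gamma$. Let $T^0$ be the table with ones exactly in the admissible cells of positive defect.

We prescribe row sums $\rho_y$, column sums $\rho'_z$ and diagonal sums $\delta_k$ by starting from those of $T^0$ and adding
\begin{itemize}
\item $1$ to each row and each column,
\item $r_c$ to each diagonal $\phi(\alpha_{c,j})$, and
\item $n-3\sum_cr_c\ge0$ to the diagonal $0$.
\end{itemize}
Whether or not the system has a solution, we have
\begin{equation}\label{eq:consistent}
\sum_y\rho_y=\sum_z\rho'_z=\sum_k\delta_k,\qquad \sum_kk\delta_k=\sum_y\phi(y)(\rho'_y-\rho_y),
\end{equation}
since these identities hold both for $T^0$ and for the added amounts. For a binary vector $\bx$, let $\Pi_\bx$ be the permutation matrix that advances the cycle of $x_i$ by one step if $x_i=1$ and fixes it pointwise if $x_i=0$.

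\begin{lemma}\label{lem:tables}
The binary tables with the prescribed sums are exactly the tables $T^0+\Pi_\bx$, where $\bx$ is a solution of the system.
\end{lemma}

\begin{proof}
A table $T$ with these sums is supported on admissible cells. Summing by columns, rows and diagonals gives
\[
\sum_{(y,z)\text{ admissible}}(T_{yz}-T^0_{yz})\,\omega(y,z)=\sum_{z\in P}z-\sum_{y\in P}y-\sum_cr_c(\alpha_{c,1}+\alpha_{c,2}+\alpha_{c,3})=0 .
\]
By the choice of $T^0$, every term on the left is at most zero in $\Gamma$. So $T=T^0$ in all cells of nonzero defect, and $T-T^0$ is a permutation matrix supported on the cells of defect zero. By Lemma~\ref{lem:cycles}, these permutation matrices are exactly the $\Pi_\bx$. The sum of $\Pi_\bx$ on the diagonal $\phi(\alpha_{c,j})$ is the left-hand side of equation $c$, and its remaining ones lie on the diagonal $0$. Hence $T^0+\Pi_\bx$ has the prescribed sums if and only if $\bx$ is a solution.
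\end{proof}

\begin{example}
For the normal system $x_1+x_2=1$, the steps have images $17,20,-37$. We may place the two cycles at $\{0,17,37\}$ and $\{1,18,38\}$, and then $T^0=0$. There are two tables, each of which advances one cycle and fixes the other.
\end{example}

\subsection{From tables to graphs}

Given a table $T$ with the prescribed sums, we build a graph $G_T$. It has an \emph{apex} and $2n$ \emph{hubs} $u_y,v_y$ for $y\in P$. The apex is adjacent to all hubs, and $u_y$ is adjacent to $v_z$ when $T_{yz}=1$. We then attach leaves until
\[
\deg(\text{apex})=50R,\qquad \deg(u_y)=8R-\phi(y),\qquad \deg(v_y)=12R+\phi(y).
\]
The hub degrees are distinct and lie in $[7R,13R]$. For a hub degree $d$, let $\rho(d)$ be the corresponding row or column sum. The edge sums of $G_T$ form the following target $\bk$, which is defined even if no table $T$ exists:
\begin{itemize}
\item \emph{heavy} entries: $50R+d$ once for each hub degree $d$, and $50R-2n$ copies of $50R+1$;
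\item \emph{medium} entries: $\delta_k$ copies of $20R+k\in[18R,22R]$ for each diagonal $k$;
\item \emph{light} entries: $d-1-\rho(d)$ copies of $d+1$ for each hub degree $d$.
\end{itemize}
The apex ensures that the curvatures alone determine the degrees.

\begin{lemma}\label{lem:rigid}
Every realization of $\bk$ is isomorphic to $G_T$ for a table $T$ with the prescribed sums.
\end{lemma}

\begin{proof}
Each of the $50R$ heavy edges has an end of degree greater than $25R$, and all edges at such a vertex are heavy. Two such vertices would meet at least $2(25R+1)-1$ heavy edges, which is too many. So there is exactly one, its edges are the heavy edges, and its degree is $50R$. Its neighbours are therefore $50R-2n$ leaves and one vertex of each hub degree. Call the latter vertices hubs.

Let $m_1$ and $m_2$ be the numbers of light and medium edges. By \eqref{eq:consistent}, the hubs have $\sum_d(d-1)=m_1+2m_2$ incidences with these edges. A light edge has sum at most $13R+1<14R$, so it contains at most one hub. Hence each light edge contains exactly one hub, and each medium edge contains two.

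Again by \eqref{eq:consistent}, the medium entries add up to $\sum_dd\rho(d)$. So the light and medium entries together add up to $\sum_dd(d-1)+m_1$. The hubs account for the first term, so the other end of every light edge is a leaf. Therefore the light edges of sum $d+1$ all meet the hub of degree $d$, and this hub meets exactly $\rho(d)$ medium edges.

Finally, two distinct hub degrees in $[7R,9R]$ have sum less than $18R$, and two in $[11R,13R]$ have sum greater than $22R$. So each medium edge joins some $u_y$ to some $v_z$, and these edges form a table with the prescribed sums.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $C$ be an integer matrix with no zero row or column, let $N=\sum|C_{ci}|$, and let $\br$ be an integer vector. In time polynomial in $N$ and the length of $\br$, one can construct a target with $O(N^2)$ entries, each of size $O(N)$, and positions $(a_i,b_i)$ with the following properties.
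\begin{itemize}
\item[(i)] The map $G\mapsto (J_{a_ib_i}(G))_i$ is a bijection from the isomorphism classes of realizations to the binary solutions of $C\bx=\br$. The JDM is an affine function of the solution.
\item[(ii)] All realizations are connected and have the same number of automorphisms. They all have the same degree sequence, which the construction also provides.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tables} and~\ref{lem:rigid}, the realizations are the graphs $G_T$ with $T=T^0+\Pi_\bx$ and $\bx$ a solution. Since the hub degrees are distinct, $T$ is a submatrix of the JDM. The JDM is constant outside this submatrix and its transpose. The matrix $\Pi_\bx$ is affine in $\bx$, and $x_i$ is the entry of $T$ indexed by $\beta_i$ and its successor. This proves (i). An automorphism can only permute the leaves at each hub and at the apex, and the numbers of these leaves do not depend on $\bx$. This proves (ii).
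\end{proof}

\subsection{Consequences for construction and sampling}

We use the Exponential Time Hypothesis in the following form \cite{ipz}: satisfiability of 3-CNF formulas with $q$ clauses cannot be decided in time $2^{o(q)}$.

\begin{corollary}\label{cor:hard}
The following problems are NP-complete. Under the Exponential Time Hypothesis, none can be solved in time $2^{o(\sqrt m)}$.
\begin{itemize}
\item[(i)] Decide whether $m$ given integers are the Forman--Ricci curvatures of a graph, with or without a prescribed degree sequence.
\item[(ii)] Decide whether $m$ given integers are the degrees of a line graph.
\item[(iii)] Given a graph with $m$ edges, decide whether its fiber contains a second JDM.
\end{itemize}
Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given an arbitrary graph $G$, samples within total variation distance $1/4$ of the uniform distribution on the labeled graphs with the vertex degrees and curvature sequence of $G$. The same holds for the uniform distribution on the fiber of $G$.
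\end{corollary}

\begin{proof}
In each of (i)--(iii), a graph serves as a certificate. Encode a 3-CNF formula with $q$ clauses by an equation $x+\bar x=1$ for each variable and an equation $\ell_1+\ell_2+\ell_3+s+s'=3$ for each clause, where $s$ and $s'$ are new binary variables. This gives a system $C\bx=\br$ with $C\ge0$ and $N=O(q)$. Theorem~\ref{thm:universal} produces a target with $m=O(q^2)$, which proves (i) and (ii).

Next consider the system $C\bx+x_0\br=\br$. Its only solution with $x_0=1$ is $\bx=\mathbf0$, and we can construct the corresponding graph $G$. There are other solutions exactly when the formula is satisfiable. This proves (iii).

By Theorem~\ref{thm:universal}, both uniform distributions induce the uniform distribution on solutions. If the formula is satisfiable, a sampler started from $G$ therefore yields a solution with $x_0=0$ with probability at least $1/2-1/4$. Such a solution can be checked, so satisfiability would lie in $\mathrm{RP}$.
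\end{proof}

The lower bound for (i) is optimal up to a logarithmic factor in the exponent.

\begin{proposition}
In time $2^{O(\sqrt m\log m)}$ one can construct a realization of a given target or decide that none exists.
\end{proposition}

\begin{proof}
Try each of the $2^{O(\sqrt m)}$ partitions of $2m$ as the degree sequence. Each has at most $2\sqrt m$ distinct parts. Choose the entries $J_{ab}$ with $a\le b$ in order of increasing $a+b$, subject to the bounds in Theorem~\ref{thm:jdm}. It suffices to remember the number of edge ends used for each degree and the number of edges used for the current sum. This dynamic program has at most $(2m+1)^{2\sqrt m+1}$ states at each step.
\end{proof}

\section{An algorithm for approximate reconstruction}\label{sec:algorithm}

In this section we approximate any realizable target by a collection of stars, some of whose centers are joined by edges. We give each entry $\kappa$ the \emph{weight} $1/\kappa$, so that the edges of a large star have total weight close to $1$. The algorithm cuts the sorted target into pieces of about this weight. The main task is to obtain enough stars in each range of degrees to accommodate the entries that are left over.

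We may assume that $m$ is large. Put
\[
g=\lceil 2m^{1-\theta_p}\rceil,\qquad \sigma=\lceil m/g\rceil,\qquad L=\lceil\log_2m\rceil,\qquad S=3K\sigma L,\qquad M=6KgL,
\]
where $K\ge5$ is a sufficiently large absolute integer constant. Note that $2\sqrt m\le g=O(m^{2/3})$ and $2S\le M$. The algorithm has four steps.

\medskip\noindent\textbf{Step 1: small entries.} Among the entries that are at most $M$, let $\kappa$ be the largest remaining one. Assign the $\kappa-1$ largest remaining ones, or all of them if fewer remain, to the edges of a new star. Repeat until none remain.

\medskip\noindent\textbf{Step 2: blocks.} We divide the range above $y_0=M$ into \emph{blocks} $(y_{j-1},y_j]$. Given $y_{j-1}$, consider consecutive windows of length $3g$ starting at $y_{j-1}$. From the second window on, take the first window $(a,a+3g]$ that contains at most as many entries as the preceding windows together. Let $y_j$ minimize
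\[
\Psi(z)=\sum_{i:\ a<\kappa_i\le a+3g}\frac1{1+|\kappa_i-z|}
\]
over the integers $z\in(a+g,a+2g]$. Stop when all entries are covered.

\medskip\noindent\textbf{Step 3: groups.} Read the entries of block $j$ in decreasing order, and close a \emph{group} whenever the entries read since the previous group have weight at least $1-S/y_{j-1}$. The entries that remain at the bottom of the block are \emph{leftover}. For each group $I$, create a star with $|I|$ edges and assign the entries of $I$ to them.

\medskip\noindent\textbf{Step 4: leftover entries.} Create the following \emph{slots}, each standing for a possible new edge:
\begin{itemize}
\item for each group $I$, $5S$ slots of value $|I|$, each standing for a new leaf at its center;
\item for each two groups $I\ne I'$, one slot of value $|I|+|I'|$, standing for the edge between their centers;
\item $m$ slots of value $0$, each standing for an isolated edge.
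\end{itemize}
By bipartite matching, assign the leftover entries to distinct slots so that each entry is within $5M$ of the value of its slot. Add the corresponding edges.

\medskip
For the analysis, fix a realization $G$, which is unknown to the algorithm, and identify its edges with the entries. A \emph{hub} is a vertex of $G$ of degree greater than $M$. It belongs to the block that contains its degree. A \emph{core edge} of a hub joins it to a vertex of degree at most $g$. Each hub has at most $2\sigma$ other edges. For block $j$, we write
\begin{itemize}
\item $\nu_j$, $k_j$ and $h_j$ for its numbers of entries, groups and hubs;
\item $u_j$ for the number of its entries that are not core edges;
\item $f_j$ for the number of core edges of its hubs whose sum exceeds $y_j$.
\end{itemize}
We set $f_0=k_0=0$.

\begin{lemma}\label{lem:boundary}
Each block has length between $g$ and $M$, and $f_j\le S\nu_j/(3y_{j-1})$.
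\end{lemma}

\begin{proof}
Each window that fails the test in Step 2 more than doubles the number of entries seen so far. So a block has length between $g$ and $O(gL)$. The selected window contains at most $\nu_j$ entries. Averaging over the $g$ choices of $z$ gives $\Psi(y_j)=O(L\nu_j/g)$.

Consider a hub of degree $d$ that contributes to $f_j$. Then $D=y_j-d$ satisfies $0\le D<g$. Put $t=D+1+4m/d$. The edges counted in $f_j$ lead to vertices of degree at least $D+1$, so this hub contributes at most
\[
\min\{d,\,2m/(D+1)\}\le 6m/t .
\]
On the other hand, at least $d/2$ of its edges lead to vertices of degree at most $4m/d\le g$. These are core edges whose sums lie in the selected window, and together they contribute at least $d/(2t)$ to $\Psi(y_j)$. Different hubs have different core edges. Hence
\[
f_j\le \frac{12m}{y_{j-1}}\,\Psi(y_j)=O\Big(\frac{\sigma L\nu_j}{y_{j-1}}\Big).
\]
The implied constants do not depend on $K$, so both claims hold when $K$ is large enough.
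\end{proof}

When discussing block $j$ we abbreviate $y=y_{j-1}$. Its entries lie in $(y,2y]$. Each of its groups has weight in $[1-S/y,\,1-(S-1)/y)$ and hence has between $y/2$ and $2y$ entries. Fewer than $2y$ entries are leftover. If $H_I$ is the harmonic mean of the entries of a group $I$, then its weight is $|I|/H_I$, and so
\begin{equation}\label{eq:harmonic}
0\le H_I-|I|\le 2S .
\end{equation}
The core edges of a hub of degree $d$ in this block have total weight at most $1$. Since $1/(d+x)\ge 1/d-x/d^2$, their total weight is at least
\begin{equation}\label{eq:core}
\frac{d-2\sigma}d-\frac{2m}{d^2}\ge1-\frac{4\sigma}y .
\end{equation}

\begin{lemma}\label{lem:count}
We have $k_j\ge h_j$ and $f_j\le2Sk_j$. Block $j$ has at most $u_j+2S(k_{j-1}+k_j)$ leftover entries.
\end{lemma}

\begin{proof}
Let $W$ be the total weight of the block. By \eqref{eq:core}, $W\ge h_j(1-4\sigma/y)-f_j/y$. Since $\nu_j\le2yW$, Lemma~\ref{lem:boundary} gives $f_j\le2SW/3$. Using $S/3\ge4\sigma+1$, we obtain
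\[
W\ge h_j\Big(1-\frac{4\sigma}y-\frac{2S}{3y}\Big)\ge h_j\Big(1-\frac{S-1}y\Big).
\]
But $W<(k_j+1)(1-(S-1)/y)$, so $k_j\ge h_j$. If $f_j>0$, then $k_j\ge h_j\ge1$ and $\nu_j\le2y(k_j+1)\le4yk_j$. Lemma~\ref{lem:boundary} now gives $f_j\le2Sk_j$.

Exactly $q=u_j+f_{j-1}$ entries of the block are not core edges of its own hubs. Let $W'$ be their weight, so that $W\le h_j+W'$. The leftover entries then have weight at most
\[
W-k_j(1-S/y)\le W'+Sk_j/y .
\]
They are the entries of largest weight in the block. So if there are more than $q$ of them, the $q$ heaviest have total weight at least $W'$, and each further one has weight at least $1/(2y)$. Hence there are at most $q+2Sk_j$ of them.
\end{proof}

\begin{lemma}\label{lem:matching}
The matching in Step 4 exists.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}, we can assign to the hubs $v$ distinct groups $I(v)$ in their own blocks. By \eqref{eq:harmonic}, $|I(v)|$ is within $2M$ of $\deg(v)$. Give each edge of $G$ that is not a core edge its own slot, as follows. If both ends $v,v'$ are hubs, use the slot of the pair $I(v),I(v')$. If only one end $v$ is a hub, use a leaf slot of $I(v)$. If neither is a hub, use a slot of value $0$. In each case the value of the slot is within $4M$ of the sum of the edge.

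This provides $u_j$ slots that any entry of block $j$ may take, and it uses at most $2\sigma\le S$ leaf slots of each group. From the other leaf slots of each group, reserve $2S$ for its own block and $2S$ for the next block. Their values are within $3M$ of all entries of these blocks. By Lemma~\ref{lem:count}, every block now has enough slots of its own.
\end{proof}

There are at most $2m/M\le S$ groups. So the center of a group $I$ has final degree between $|I|$ and $|I|+6S$. By \eqref{eq:harmonic}, an entry $\kappa_i$ in $I$ has error at most $7S+\xi_i$, where $\xi_i=|\kappa_i-H_I|$. For an entry in no group, let $\xi_i$ be its error. In all cases $\xi_i=O(M)$.

\begin{lemma}\label{lem:total}
We have $\sum_i\xi_i=O(m^{4/3}L^3)$.
\end{lemma}

\begin{proof}
Call the difference between the largest and smallest of a set of entries its \emph{spread}. In Step 1, each star has at most $M$ edges, and the spreads add up to at most $M$. The errors in each star except the last are bounded by its spread. So Step 1 contributes $O(M^2)=O(m^{4/3}L^2)$.

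In the same way, the groups and leftover entries of a block contribute $O(yM)$. Put $Y=m^{2/3}+2M$. There are at most $Y/g$ blocks with $y\le Y$, and together they contribute $O(Y^2M/g)=O(m^{4/3}L^3)$.

Now let $y>Y$. If $c_I$ is a median of a group $I$, then
\[
|H_I-c_I|=H_Ic_I\,\Big|\frac1{|I|}\sum_{i\in I}\Big(\frac1{\kappa_i}-\frac1{c_I}\Big)\Big|\le\frac2{|I|}\sum_{i\in I}|\kappa_i-c_I| .
\]
So the groups of the block contribute at most
\[
3\sum_I\sum_{i\in I}|\kappa_i-c_I|=3\sum_z\mu(z).
\]
Here $z$ runs over the integers in the block, and $\mu(z)$ is defined as follows. At most one group has both entries $\le z$ and entries $>z$. We let $\mu(z)$ be the size of the smaller of these two parts, or $0$ if there is no such group.

Let $W(z)$ be the weight of the entries of the block that exceed $z$. If the group split by $z$ is preceded by $t$ groups, then
\[
t-\frac{Sk_j}y+\frac{\mu(z)}{2y}\le W(z)\le t+1-\frac{\mu(z)}{2y}.
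\]
Thus $W(z)$ is at distance at least $\mu(z)/(2y)-Sk_j/y$ from every integer. Let $\Phi(z)$ count the core edges $e$ of hubs $v$ in the block with $\deg(v)\le z<\kappa(e)$. By \eqref{eq:core}, $W(z)$ differs from the number of hubs in the block of degree greater than $z$ by at most
\[
\big(4\sigma h_j+f_j+f_{j-1}+u_j+\Phi(z)\big)/y .
\]
Together with Lemma~\ref{lem:count}, this gives $\mu(z)=O\big(S(k_{j-1}+k_j)+u_j+\Phi(z)\big)$. The degrees of the neighbours of each hub add up to at most $2m$, so $\sum_z\Phi(z)\le2mh_j\le2mk_j$. Including its leftover entries, the block therefore contributes
\[
O\big(MS(k_{j-1}+k_j)+Mu_j+mk_j\big).
\]

We sum this over the blocks with $y>Y$. The groups involved have at least $Y/4$ entries each, so there are $O(m^{1/3})$ of them. Each edge counted in $u_j$ has an end of degree greater than $Y/2\ge M$. There are $O(m^{1/3})$ such hubs, so $\sum_ju_j=O(\sigma m^{1/3})$. Since $MS=O(mL^2)$, the total is $O(m^{4/3}L^2)$.
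\end{proof}

\begin{theorem}\label{thm:algorithm}
Fix $1\le p\le\infty$. There is a deterministic polynomial-time algorithm that, given a realizable target $\bk$ with $m$ entries, returns a graph $\widehat G$ with $m$ edges and
\[
\err_p(\widehat G,\bk)=O(m^{\theta_p}\log^3m).
\]
\end{theorem}

\begin{proof}
The entries of a realizable target are at most $m+1$, so the four steps take polynomial time. By Lemma~\ref{lem:matching}, they produce a simple graph with one edge for each entry. All errors are $O(M)$, which proves the case $p=\infty$. For finite $p$, Lemma~\ref{lem:total} gives
\[
\err_p(\widehat G,\bk)\le7S+\Big(\frac1m\sum_i\xi_i^p\Big)^{1/p}=O\Big(S+\big(m^{1/3}L^3M^{p-1}\big)^{1/p}\Big).
\]
This is $O(m^{\theta_p}L^3)$, because $\frac13+(p-1)(1-\theta_p)=p\,\theta_p$.
\end{proof}

\section{Optimality of the exponent}\label{sec:gap}

In this section we show that the exponent in Theorem~\ref{thm:algorithm} cannot be lowered unless $\mathrm P=\mathrm{NP}$. The construction rests on an all-or-nothing choice. A set of $hD$ pendant edges of sum $D+1$ can be carried by $h$ vertices of degree $D$. It can also be carried by $h+1$ such vertices, which then have exactly $D$ other edges. An intermediate number of other edges forces a large error.

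We first record a way to use up surplus entries.

\begin{lemma}\label{lem:filler}
If $s\ge16$ is even and $q\ge5s^{3/2}$ is an integer, then there is a graph with $q$ edges, all of sum $s$.
\end{lemma}

\begin{proof}
The graph $K_{j,s-j}$ has $j(s-j)\equiv-j(j-1)\pmod{s-1}$ edges, all of sum $s$. Since $s-1$ is odd, there is an even $x\in[0,2s)$ with $x\equiv-q\pmod{s-1}$. By Gauss's theorem that every nonnegative integer is a sum of three triangular numbers, $x=\sum_{l=1}^3j_l(j_l-1)$ with $1\le j_l\le\sqrt{2s}+1$. The three graphs $K_{j_l,s-j_l}$ have at most $5s^{3/2}$ edges in total, and this total is congruent to $q$ modulo $s-1$. Add copies of $K_{1,s-1}$.
\end{proof}

We reduce from the NP-complete problem \textsc{Exact Cover by 3-Sets} \cite{gj}. Its input is a family $\mathcal S$ of triples with union $\{1,\dots,n\}$, and it asks for a subfamily that partitions this set. Choose positive integers $\gamma_1,\dots,\gamma_n$ of size $n^{O(1)}$ such that the sums $\gamma(A)=\sum_{x\in A}\gamma_x$ are distinct for distinct triples $A$. This can be done greedily. Put
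\[
\tau=1+\max_{A\in\mathcal S}\gamma(A)>|\mathcal S|,\qquad M=2\tau n,\qquad Q=10^6M^3 .
\]
Let $w\ge Q^2$ and $h\ge4Qw$ be integers, to be chosen later, and put
\[
\sigma=w^2h,\qquad g=wh^2,\qquad Z=w^2h^2=h\sigma=wg,\qquad U=100g .
\]
For $b=1,\dots,w$, for $A\in\mathcal S$ and for $x\in A$, let
\[
Y_b=UM(w+b),\qquad n_{b,x}=Y_b+U\gamma_x,\qquad D_{b,A}=3Y_b+U\gamma(A),\qquad s_{A,x}=U(2\tau x-\gamma(A)).
\]
Then $100MZ\le Y_b\le200MZ$, $U\tau<s_{A,x}<UM$ and $D_{b,A}=\sum_{x\in A}n_{b,x}$. The target $\bk$ consists of
\begin{itemize}
\item \emph{base} entries: $600M\sigma s_{A,x}$ copies of $s_{A,x}$, for each $A\in\mathcal S$ and $x\in A$;
\item \emph{bulk} entries: $hD_{b,A}$ copies of $D_{b,A}+1$, for each $b$ and each $A\in\mathcal S$;
\item \emph{link} entries: $n_{b,x}$ copies of $3Y_b+2\tau xU-1$, for each $b$ and each $x\in\{1,\dots,n\}$.
\end{itemize}
The bulk and link entries with index $b$ form \emph{block} $b$. Adding up the multiplicities gives
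\begin{equation}\label{eq:size}
m\le Qw^3h^3=Q\sigma g .
\end{equation}

\begin{lemma}\label{lem:complete}
If $\mathcal S$ contains an exact cover, then $\bk$ is realizable.
\end{lemma}

\begin{proof}
For each $A$ outside the cover and each $b$, take $h$ stars with $D_{b,A}$ edges. For each $A$ in the cover, take $h+1$ vertices of intended degree $D_{b,A}$ for each $b$, and $300M\sigma$ vertices of intended degree $s_{A,x}-1$ for each $x\in A$. Between the vertices for $b$ and the vertices for $x$, place any $n_{b,x}$ distinct edges. This is possible because $n_{b,x}\le300MZ=300M\sigma h$.

A vertex of the first kind now has at most $900M\sigma\le D_{b,A}$ edges. One of the second kind has at most $w(h+1)\le s_{A,x}-1$. Attach leaves until all vertices have their intended degrees. Since the cover is exact, the edges between the two kinds realize the link entries. The vertices for $b$ and $A$ receive $(h+1)D_{b,A}-D_{b,A}$ leaves in total, which realize the corresponding bulk entries. At least $300M\sigma s_{A,x}$ copies of each base entry $s_{A,x}$ remain. Since $\sqrt{s_{A,x}}\le10M\sigma$, Lemma~\ref{lem:filler} realizes them in further components.
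\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that the edges of a graph are matched bijectively with the entries of $\bk$, so that at most $wZ$ errors exceed $g$ and the sum of all errors is at most $wZ^2$. Then $\mathcal S$ contains an exact cover.
\end{lemma}

\begin{proof}
By \eqref{eq:size}, fewer than $2Q\sigma\le g/2$ vertices have degree greater than $g$, and fewer than $2Qg\le Z$ have degree greater than $\sigma$.

We begin by discarding exceptional edges. Call an edge \emph{bad} if its error exceeds $g$. Call a vertex \emph{spoiled} if it meets at least $g/2$ bad edges, and \emph{heavy} if its degree is at least $100MZ$. There are at most $4w^2$ spoiled vertices and at most $Qwh$ heavy ones. Discard the bad edges, the edges between two heavy vertices, and the edges between a heavy vertex and a spoiled one. This discards at most
\[
wZ+Q^2w^2h^2+4Qw^3h\le3wZ
\]
edges. We call the other edges \emph{kept}. Degrees always refer to the whole graph.

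A kept edge of a block has sum at least $300MZ$. So it has exactly one heavy end, its \emph{head}. Its other end, the \emph{tail}, is neither heavy nor spoiled. If a tail has degree greater than $g$, then one of its edges is not bad and leads to a vertex of degree at most $g$. Its degree is then within $2g$ of an entry, which must be a base entry.

Define the \emph{level} of a degree or entry $d$ to be the integer nearest to $d/U$. We have shown that every tail has degree within $2g$ of a multiple of $U$, and that its level is
\begin{equation}\label{eq:levels}
0\qquad\text{or}\qquad 2\tau x-\gamma(A)\in(\tau,M)\quad\text{for some }A\in\mathcal S,\ x\in A .
\end{equation}
All entries are within $1$ of a multiple of $U=100g$. So for a kept edge of a block, the levels of its two ends add up to the level of its entry. In particular, the heads of block $b$ have levels within $M$ of $3M(w+b)$, and no vertex is a head for two blocks. A kept base edge has no heavy end.

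We next select one block. For each block, count its discarded edges together with the incidences between its heads and all discarded edges. These counts add up to at most $9wZ$. By averaging, there is a block for which this count is at most $20Z$ and whose errors add up to at most $2Z^2$. Fix such a block and drop the index $b$.

Each head of this block has degree at least $2.9Y$. It therefore has at least $2.9Y-21Z\ge2Y$ kept edges whose tails have degree at most $\sigma$. The entries of these edges have the same level as the head. There are only $n_x<2Y$ entries at the level of a link entry. So the head has the level of $D_A$ for a unique $A\in\mathcal S$, which we call its \emph{type}, and these edges are bulk edges of $A$.

By \eqref{eq:levels}, every kept bulk edge of $A$ has a head of type $A$, since $|\gamma(A)-\gamma(A')|<\tau$ for all $A'\in\mathcal S$. If a kept link edge of $x$ has a head of type $A$, then $2\tau x-\gamma(A)=2\tau x'-\gamma(A')$ for some $x'\in A'$. This forces $x=x'$ and $A=A'$, so $x\in A$.

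Let $h_A$ be the number of heads of type $A$, and let $\ell_A$ be the number of kept link edges at them. We have just seen that $0\le\ell_A\le D_A$. The degrees of these heads add up to $hD_A+\ell_A$, up to an error of $20Z$. In particular $h_A\le2h$. Each such head $v$ has at least $2Y$ edges of error at least $|\deg(v)-D_A|-\sigma$, and so
\[
\sum_{v\text{ of type }A}|\deg(v)-D_A|\le2h\sigma+\frac{2Z^2}{2Y}\le3Z .
\]
Hence $|\ell_A-(h_A-h)D_A|\le23Z$. Since $h_A-h$ is an integer, either $\ell_A\le23Z$ or $\ell_A\ge D_A-23Z$. Call $A$ \emph{full} in the second case.

A full triple takes all but at most $23Z$ of the $n_x>46Z$ link edges of each of its elements $x$. So the full triples are disjoint. Each element has at least $Y-20Z>23Z|\mathcal S|$ kept link edges, which is more than the other triples can take. So the full triples form an exact cover.
\end{proof}

\begin{theorem}\label{thm:gap}
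Fix $1\le p\le\infty$ and $\varepsilon>0$. It is NP-hard to distinguish realizable targets $\bk$ with $m$ entries from targets for which every graph $G$ with $m$ edges has
\[
\err_p(G,\bk)>m^{\theta_p-\varepsilon}.
\]
In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves error at most $m^{\theta_p-\varepsilon}$ on all realizable targets.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<\theta_p$. For a positive integer $t$, choose
\[
w=Q^2\lceil t^{1-1/p}\rceil,\qquad h=4Qw\lceil t^{1/p}\rceil,\qquad \delta=\frac1Q\min\{\sigma,\ gh^{-1/p}\}.
\]
Suppose that $\err_p(G,\bk)\le\delta$. By \eqref{eq:size}, the errors add up to at most $m\delta\le wZ^2$. For finite $p$, at most $m(\delta/g)^p\le w^3h^2=wZ$ of them exceed $g$, and for $p=\infty$ none do. So $\mathcal S$ contains an exact cover by Lemma~\ref{lem:sound}. Conversely, an exact cover gives a realization by Lemma~\ref{lem:complete}.

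We have $\delta\ge t^{3-2/p}/Q$ and $m\le Q't^{6-3/p}$ for some $Q'=n^{O(1)}$. Since $(6-3/p)\theta_p=3-2/p$, it follows that
\[
m^{\theta_p-\varepsilon}\le Q't^{3-2/p-3\varepsilon}\le\delta
\]
once $t^{3\varepsilon}\ge QQ'$. A value of $t$ polynomial in $n$ suffices, so the reduction takes polynomial time. For the last assertion, run the supposed algorithm on $\bk$ for its time bound and compute the error of its output.
\end{proof}

Taking $p=2$ in Theorems~\ref{thm:algorithm} and~\ref{thm:gap} gives the threshold for the error measure of \cite{roost}.

\begin{corollary}
On realizable targets, mean squared error $m^{8/9+o(1)}$ can be achieved in polynomial time. For every $\varepsilon>0$, achieving mean squared error $m^{8/9-\varepsilon}$ on all realizable targets is NP-hard.
\end{corollary}

Finally, we note that errors of this size come from not knowing the degrees. When the degrees are given, exact reconstruction remains hard by Corollary~\ref{cor:hard}, but a constant error is attainable.

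\begin{proposition}\label{prop:degrees}
Given a target $\bk$ and the degree sequence $(d_v)$ of one of its realizations, one can construct in polynomial time a graph $\widehat G$ with $\err_\infty(\widehat G,\bk)\le6$.
\end{proposition}

\begin{proof}
We use the following theorem of Kir\'aly, Lau and Singh \cite{kls}. Suppose that subsets of the ground set of a matroid are given, with each element in at most $r$ of them, and that some basis meets each subset in a prescribed number of elements. Then a basis that misses each prescribed number by at most $2r-1$ can be found in polynomial time.

Take the partition matroid on vertex pairs whose bases contain, for each $\kappa$, as many pairs $uv$ with $d_u+d_v=\kappa$ as there are entries equal to $\kappa$. Prescribe $d_v$ elements in the set of pairs containing $v$. Here $r=2$, so we obtain a graph with $|\deg(v)-d_v|\le3$ for all $v$. Each edge then has error at most $6$.
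\end{proof}

The lower bounds above concern the worst case. They leave open whether the curvature sequences of typical random graphs can be realized, and their fibers sampled, in polynomial time.

\end{document}
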